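# A SHORT PROOF OF FUKAMICHI'S CONVERGENCE THEOREM FOR THRESHOLD ELEMENTS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Fukamichi [7] applied the method of Robbins and Monro [11] to the learning of a threshold element from independent, identically distributed, bounded patterns which can be separated with a positive margin. His main theorem ([7], Theorem 3.1) states that the iterates approach the solution set almost surely when the gains satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. His proof uses a convergence lemma of supermartingale type, an estimate of the mean hinge loss, an almost surely convergent subsequence, and a compactness argument. The shortest established route known to me merges the first three steps by the theorem of Robbins and Siegmund [12]. It still rests on supermartingale convergence and on compactness.

The proof given here uses one telescoping inequality and Fatou's lemma. It shows that the iterates converge to a point of the solution set, and it needs only bounded gains with divergent sum. The idea is to measure the distance to a *large multiple* of a solution. The quadratic error term is then absorbed, so that the path has finite length and converges for deterministic reasons.

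The ingredients are classical, and I claim only their combination. The inequality is that of the perceptron convergence theorem (Novikoff [9]; see Ch. 5 of Duda and Hart [6] for the scaled solution and for variable gains). Related inequalities give finite termination of feasibility algorithms in Polyak [10] and in Kolobov, Reich and Zalas [8]; see also Bauschke and Tung [3]. The closest of these to our random setting are [8] and [10]. They use over-relaxed projections whose variable parameters are indexed by the number of corrections, whereas the gains of [7] are indexed by time. Finite length is familiar for Fejér monotone sequences (Ch. 5 of [2]). Passing from a count of mistakes to a probability of error is the usual online-to-batch argument (see e. g. [5]).

Section 2 fixes the notation and Section 3 proves the main theorem. Section 4, which is independent of Section 3, proves the other theorem of [7], also without martingale convergence. That theorem concerns identification of a linear system with square-summable gains, centered noise of finite variance, and nondegenerate inputs with finite fourth moments.

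## § 2. Notations and a preliminary remark.

We write $a\cdot b$ and $\|a\|$ for the inner product and norm of $\mathbf R^r$, $a^t$ for the transpose, $1\{\cdot\}$ for an indicator, and a. s. for "almost surely". Throughout, the gains $\gamma_n$ are positive numbers with

$$\sum_{n=1}^\infty\gamma_n=\infty,\qquad \Gamma:=\sup_n\gamma_n<\infty. \tag{2.1}$$

The second condition holds in particular when $\sum\gamma_n^2<\infty$. For numbers $c_n\ge0$,

$$\sum_{n=1}^\infty\gamma_nc_n<\infty\quad\text{implies}\quad\liminf_{n\to\infty}c_n=0, \tag{2.2}$$

since a positive lower limit would make the series diverge by (2.1).

## § 3. Convergence of the algorithm for threshold elements.

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^r$ with a common distribution. The algorithm observes the $X_n$, and $X$ serves as a test pattern. The assumptions are those of [7].

ASSUMPTION 3.1. *For a given $\theta>0$, some vector belongs to $S_\theta=\{a\in\mathbf R^r\mid a\cdot X\ge\theta\ \text{a. s.}\}$.*

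ASSUMPTION 3.2. *For some constant $\alpha$, $\|X\|\le\alpha$ a. s.*

Starting from any constant vector $a_1$, the algorithm (3.3) of [7] is

$$a_{n+1}=a_n+\eta_nX_n,\qquad \eta_n=\gamma_n\,1\{a_n\cdot X_n<\theta\}. \tag{3.1}$$

THEOREM 3.1. *Under (2.1) and Assumptions 3.1 and 3.2, the sequence $\{a_n\}$ converges a. s. to a random vector $a_\infty$, and $a_\infty\in S_\theta$ a. s. In particular,*

$$\lim_{n\to\infty}\ \inf_{a\in S_\theta}\|a_n-a\|^2=0,\quad\text{a. s.}$$

PROOF. Since $\theta>0$, a large enough multiple $w$ of a point of $S_\theta$ satisfies $2(w\cdot X-\theta)\ge1+\Gamma\alpha^2$ a. s. Whenever $\eta_n\ne0$ we have $a_n\cdot X_n<\theta$. Hence, a. s.,

$$\|a_{n+1}-w\|^2-\|a_n-w\|^2=\eta_n\big(2(a_n-w)\cdot X_n+\eta_n\|X_n\|^2\big)\le-\eta_n. \tag{3.2}$$

Summing over $n$ gives

$$\sum_{n=1}^\infty\eta_n\le\|a_1-w\|^2,\quad\text{a. s.} \tag{3.3}$$

As $\|a_{n+1}-a_n\|\le\alpha\eta_n$, the sequence $\{a_n\}$ converges a. s. to a limit $a_\infty$.

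The vector $a_n$ depends only on $X_1,\dots,X_{n-1}$, so $(a_n,X_n)$ and $(a_n,X)$ have the same distribution. Taking expectations in (3.3) therefore gives $\sum\gamma_nP\{a_n\cdot X<\theta\}<\infty$. If $a_\infty\cdot X<\theta$, then $a_n\cdot X<\theta$ for all large $n$. Thus, by Fatou's lemma and (2.2),

$$P\{a_\infty\cdot X<\theta\}\le\liminf_{n\to\infty}P\{a_n\cdot X<\theta\}=0. \tag{3.4}$$

Since $X$ is independent of $a_\infty$, Fubini's theorem turns (3.4) into $a_\infty\in S_\theta$ a. s. ∎

REMARK. The dimension plays no part, and the proof holds word for word in a separable real Hilbert space.

## § 4. Convergence of the algorithm for parameter identification.

We observe $X_n$ and $Y_n=a\cdot X_n+Z_n$, where $a\in\mathbf R^r$ is unknown. The pairs $(X_n,Z_n)$ are independent, and each $X_n$ is distributed as a random vector $X$, no longer subject to the assumptions of Section 3. We assume that

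$$E\|X\|^4<\infty,\qquad A=E\{XX^t\}\ \text{is nonsingular}, \tag{4.1}$$

$$Z_n\ \text{is independent of}\ X_n,\qquad EZ_n=0,\qquad EZ_n^2\le\sigma^2<\infty. \tag{4.2}$$

The moment condition in (4.1) is the one used in [7]; see the Remark below. Starting from any constant vector $a_1$, put

$$a_{n+1}=a_n+\gamma_n(Y_n-a_n\cdot X_n)X_n. \tag{4.3}$$

THEOREM 4.1. *Under (2.1), (4.1), (4.2) and $\sum\gamma_n^2<\infty$, the sequence (4.3) converges to $a$ a. s.*

The proof combines a weighted sum of errors with a bound on the increments, an idea found in Alber, Iusem and Solodov [1] and in Bertsekas and Tsitsiklis [4]. We apply it to the distance from a small ball around $a$, for which the triangle inequality suffices.

PROOF. Put $u_n=a_n-a$, $m_n=E\|u_n\|^2$ and

$$d_n=u_{n+1}-u_n=\gamma_n(Z_n-u_n\cdot X_n)X_n.$$

Let $\lambda>0$ be the least eigenvalue of $A$, and let $K^2=\max(\sigma^2E\|X\|^2,\,E\|X\|^4)$. Since $(X_n,Z_n)$ is independent of $u_n$, (4.1) and (4.2) give

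$$E\{u_n\cdot d_n\mid u_n\}\le-\lambda\gamma_n\|u_n\|^2,\qquad E\{\|d_n\|^2\mid u_n\}\le K^2\gamma_n^2(1+\|u_n\|^2). \tag{4.4}$$

By induction every $m_n$ is finite. For $n$ so large that $K^2\gamma_n\le\lambda$, expanding $\|u_n+d_n\|^2$ gives

$$m_{n+1}\le m_n-\lambda\gamma_nm_n+K^2\gamma_n^2.$$

Summing this, and then using (4.4) again, we obtain

$$\sum_{n=1}^\infty\gamma_nm_n<\infty,\qquad\sum_{n=1}^\infty E\|d_n\|^2<\infty. \tag{4.5}$$

Fix $\varepsilon>0$ and let $\rho_n=\max(\|u_n\|-\varepsilon,0)$. The triangle inequality gives $\rho_{n+1}\le\rho_n+\|d_n\|$, whence

$$\rho_{n+1}^2\le\rho_n^2+D_n,\qquad D_n=2\rho_n\|d_n\|+\|d_n\|^2\ge0. \tag{4.6}$$

Now $\rho_n\le\|u_n\|$, and $\rho_n$ vanishes unless $\|u_n\|>\varepsilon$. Hence, by (4.4) and the Schwarz inequality,

$$E\{\rho_n\|d_n\|\}\le K\gamma_nE\{\rho_n(1+\|u_n\|)\}\le K(1+\varepsilon^{-1})\gamma_nm_n.$$

So $\sum ED_n<\infty$ by (4.5). Iterating (4.6) from any index $k$ gives

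$$E\Big\{\limsup_{n\to\infty}\rho_n^2\Big\}\le m_k+\sum_{n=k}^\infty ED_n.$$

By (2.2) and (4.5), the right-hand side has lower limit $0$ as $k\to\infty$. Thus $\limsup\|u_n\|\le\varepsilon$ a. s., and we conclude by taking $\varepsilon=1,\frac12,\frac13,\dots$. ∎

REMARK. In the copy of [7] available to me, the moment condition reads $E\{X_i\}<\infty$ for the coordinates of $X$. It is invoked there to ensure the existence of $E\{\|X\|^2XX^t\}$, which is equivalent to $E\|X\|^4<\infty$. I have read it in this sense, because the theorem is false if only second moments are assumed.

To see this, take $r=1$, $a_1=a$ and $\gamma_n=n^{-3/5}$. Let the $Z_n$ be standard normal, and let $X\ge1$ satisfy $P\{X^4>t\}=t^{-5/9}$ for $t\ge1$, so that $EX^2=10$. Given the inputs, $u_n$ is centered normal with a variance $v_n$ satisfying

$$v_{n+1}=(1-\gamma_nX_n^2)^2v_n+\gamma_n^2X_n^2.$$

We have $v_2=X_1^2\ge\gamma_2/2$, and $v_n\ge\gamma_n/2$ implies

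$$v_{n+1}\ge\tfrac12\gamma_n(1+\gamma_n^2X_n^4)\ge\tfrac12\gamma_{n+1}.$$

By induction, $v_{n+1}\ge\gamma_n^3X_n^4/2$ for all $n\ge2$. The independent events $\{\gamma_n^3X_n^4>1\}$ have probabilities $1/n$, so the Borel–Cantelli lemma gives $v_n>1/2$ infinitely often, a. s. For almost every input sequence, $u_n$ therefore fails to tend to $0$ even in conditional probability. Consequently $a_n$ does not converge to $a$ a. s.
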